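\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\pagestyle{headings}
\title{Linear CNFs Have Fewer Isolated Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A CNF formula is {\em linear} if no two clauses share two variables. A
solution is {\em isolated} if flipping any single variable destroys it.
By the Satisfiability Coding Lemma, a formula with $n$ variables and
clauses of size at most $k$ has at most $2^{n-n/k}$ isolated solutions,
and this is tight. We show that for linear formulas the term $n/k$ can be
replaced by $\Omega(n\log k/(k\log\log k))$. A construction shows that it
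cannot be replaced by more than $(1+o(1))\,n\log_2k/k$, so the new term is
optimal up to a factor $O(\log\log k)$. For linear formulas with clauses
of any size, the corresponding term is $n(\log\log n)^{1-o(1)}/\log n$.
As a consequence, parity is harder to express with linear formulas than
with general ones.
\end{abstract}

\section{Introduction}

We view a CNF $F$ over a set $V$ of $n$ variables as a set of clauses, and
a clause as a set of literals on distinct variables. The {\em width} of $F$
is its largest clause size, and $F$ is a $k$-CNF if all clauses have size
$k$. It is {\em linear} if distinct clauses have at most one common
variable. A {\em solution} is a satisfying assignment. It is {\em isolated}
if none of its $n$ neighbors in the cube is a solution. Equivalently, every
variable has a {\em critical clause}, in which its literal is the only true
one. Let $\iso(F)$ be the number of isolated solutions, and define
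$$
s(k):=\inf\Big\{1-\frac{\log_2\iso(F)}{n}\ \Big|\ F\text{ is linear, has
width at most }k,\text{ and }\iso(F)>0\Big\}\ .
$$

\textbf{Example:} Split $V$ into blocks of size $k$ and require even parity
in each block. This gives a $k$-CNF with $2^{n-n/k}$ isolated solutions. It
is far from linear, since $2^{k-1}$ clauses sit on each block. We ask
whether a linear formula can do as well.

\subsection*{Previous Results}

Porschen, Speckenmeyer and Randerath~\cite{PSR} studied satisfiability of
linear formulas. Scheder~\cite{S07} proved that unsatisfiable linear
$k$-CNFs exist for all $k$, and that linearity does not raise the fraction
of clauses one can always satisfy. In~\cite{S10} he determined their
minimum size up to a polynomial in $k$. The NP-hardness reduction
of~\cite{PSR,S07} makes a formula linear by copying variables. It
multiplies $n$, and so it leaves open what linear formulas can express on
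the original variables.

The Satisfiability Coding Lemma of Paturi, Pudl\'ak and Zane~\cite{PPZ}
gives $s(k)\ge1/k$. Counting isolated solutions leads to lower bounds for
depth-three circuits~\cite{PPZ} and for CNF encodings of
parity~\cite{EKMS}. We know of no earlier improvement for linear formulas.
Logarithmic gains over $1/k$ were obtained in the running time exponent for
{\em random} $k$-CNFs, by Vyas and Williams~\cite{VW} and by Lincoln and
Yedidia~\cite{LY}. Those results rely on the randomness of the formula.

\subsection*{Our Contribution}

We prove that, as $k\to\infty$,
$$
\Omega\Big(\frac{\log k}{k\log\log k}\Big)\ \le\ s(k)\ \le\
(1+o(1))\frac{\log_2k}{k}\ .
$$
These are Theorems~\ref{thm-lower} and~\ref{thm-upper}. The lower bound
assumes nothing about degrees or signs. Section~\ref{sec-cor} treats
clauses of arbitrary size and gives the application to parity.

The logarithm has a simple explanation in a random formula. If a variable
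has $\lambda$ critical clauses on average, then satisfying all clauses
costs a factor of about $e^{-\lambda n/k}$, and giving each variable a
critical clause costs about $(1-e^{-\lambda})^n$. The best choice is
$\lambda\approx\ln k$. Our proof recovers both sides of this trade-off for
an arbitrary linear formula with too many isolated solutions.
Section~\ref{sec-rare} shows that most variables have few critical
clauses, and Section~\ref{sec-lower} shows that then some would have none.

\section{Preliminaries}

When comparing a clause with a set of variables, we identify it with its
set of variables. We write $S-v$ for $S\setminus\{v\}$, and $X\oplus S$ for
the assignment $X$ flipped on $S$. The following fact is used throughout:
in a linear formula, {\em the clauses containing a variable are disjoint
apart from that variable}. Under a product distribution they are therefore
independent, once the state of that variable is fixed.

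We need a version of the Sparsification Lemma~\cite{IPZ} that preserves
linearity.

\begin{lemma}\label{lem-sparse}
Let $k$ be large, $n\ge k^3$, and $F$ linear of width at most $k$. There is
a linear $F'$ over $V$ of width at most $k$ such that
$\iso(F')\ge e^{-n/k}\iso(F)$ and every literal occurs at most $k^{4k}$
times.
\end{lemma}

\textbf{Proof.} Let $\Theta_j=k^{4(j-1)}$. While some literal $y$ occurs in
at least $\Theta_j$ clauses of size $j$, take such a pair with $j$ minimal
and branch on $y$. Discard branches that contain the empty clause. On a
surviving branch $y=0$ we have $j\ge2$, and we mark the at least $\Theta_j$
new clauses of size $j-1$. A mark is removed when its clause is shortened
or satisfied.

By minimality of $j$ and linearity, a literal never lies in more than
$\Theta_{j-1}$ marked clauses of size $j-1$. Charge each mark to the
variable that removes it, or to any variable of its clause if it is never
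removed. Along a path, at most $2n\Theta_{j-1}$ clauses of size $j-1$ get
marked. Summing over $j$, a path has at most $2n/k^3$ branches $y=0$. The
depth is at most $n$, so there are at most $e^{n/k}$ leaves. At each leaf,
add unit clauses for the assigned variables. Every isolated solution of $F$
is an isolated solution of some leaf formula. $\hfill\Box$

\section{Linear $k$-CNFs with Many Isolated Solutions}

As in~\cite{S07}, we put random signs on a linear set system.

\begin{theorem}\label{thm-upper}
For large $k$ there is a linear $k$-CNF $F$ with $n=O(2^kk\log k)$
variables and $\iso(F)\ge2^n\exp(-(1+o(1))\,n\ln k/k)$. Hence
$s(k)\le(1+o(1))\log_2k/k$.
\end{theorem}

\textbf{Proof.} Let $p=2^{-k}$, $d=\lceil2^k\ln k\rceil$, and let
$q\in[d,2d]$ be prime. On $V=\{1,\dots,k\}\times\mathbb F_q$ take the sets
$\{(i,a+bi)\mid1\le i\le k\}$ with $a\in\mathbb F_q$ and $1\le b\le d$.
They form a $d$-regular linear system of $m=nd/k$ sets. Choose all signs at
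random and fix an assignment.

In a second experiment, select each incident pair (set, variable)
independently with probability $p$. Call the selection {\em good} if every
variable is in at least one selected pair and every set in at most one. The
first condition has probability at least $(1-1/k)^n$. Conditioned on it,
the selections at different variables are independent, and a set is in two
selected pairs with probability at most $2k^2p^2$. Each of these events is
independent of all but $kd$ others. The Lov\'asz Local Lemma~\cite{AS} says
that if their probabilities are at most $\gamma(1-\gamma)^{kd}$, then all
are avoided with probability at least $(1-\gamma)^m$. With
$\gamma=4k^2p^2$, the selection is good with probability $e^{-o(pm)}$.

Fix a good selection, and consider the event that the assignment satisfies
$F$ and its critical pairs are exactly the selected ones. Divide its
probability by that of the selection. A set with a selected pair
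contributes a factor of at least $1$. Any other set contributes
$(1-(k+1)p)/(1-p)^k=1-(1+o(1))p$. Summing over good selections, the
assignment is an isolated solution with probability at least
$e^{-(1+o(1))pm}$. Now take the expectation of $\iso(F)$. $\hfill\Box$

\section{Critical Clauses Are Rare}\label{sec-rare}

In this section and the next we assume, for a contradiction, that $s(k)$ is
not $\Omega(\ell/k)$, where $\ell=\ln k/\ln\ln k$. Taking disjoint copies
and applying Lemma~\ref{lem-sparse}, we get a sequence $k\to\infty$ and
linear formulas $F$ of width at most $k$ with $n\ge k^3$, at most $k^{4k}$
occurrences per literal, and
$$
\iso(F)\ge2^ne^{-Kn/k},\qquad\sqrt\ell\le K=o(\ell)\ .
$$
Asymptotic notation refers to this sequence. Put
$$
L=\lceil\sqrt{K\ell}\,\rceil,\qquad\delta=(K/L)^{1/4},\qquad
\eta=\frac{\delta^2}{k},\qquad\epsilon=\frac{\ln k}{200k}\ .
$$
Then $2/\ln k\le\delta^2=o(1)$, $K/k=o(\eta L)$, $\ln\ln k=o(L)$ and
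$(\ln k)^L=k^{o(1)}$.

Let $X$ be a uniformly random isolated solution. Let $T(C)$ be the set of
variables whose literal in $C$ is true under $X$, let $j_C=|T(C)|$, and let
$r_v$ be the number of critical clauses of $v$. A property holds for {\em
almost all} variables if the expected number of exceptions is $o(n)$. The
goal of this section is the following.

\begin{theorem}\label{thm-rare}
Under the above assumption, there is a set $U=U(X)$ containing almost all
variables such that every $v\in U$ satisfies
$$
\sum_{C:\ v\in T(C)\subseteq U}(\eta/2)^{j_C-1}\le2L\ .
$$
\end{theorem}

\subsection{Two Coding Lemmas}

The entropy of $X$, in nats, is $\Ent(X)\ge n\ln2-Kn/k$. So an {\em
observer} who sees a damaged copy of $X$ cannot repair much of it. The
observer knows $F$ and some {\em public} randomness independent of $X$. She
also gets a {\em message}, which may depend on anything. Its {\em cost} is
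its entropy given the public randomness.

In the first lemma, a public set $E$ contains each variable independently
with probability $\epsilon$. The observer sees $X$ outside $E$. The values
on $E$ are then disclosed one by one. Just before $w$ is disclosed, she may
{\em flag} literals of $w$.

\begin{lemma}\label{lem-erase}
If the cost and the expected number of flagged false literals are
$o(\epsilon n)$, then so is the expected number of flagged true literals.
\end{lemma}

\textbf{Proof.} If exactly one literal of $w$ is flagged, predict it to be
true with probability $e/(e+e^{-1})$. Predict all other values uniformly.
Compared to $\ln2$, a correct prediction saves at least $1/2$ in code
length, and a wrong one loses at most $3/2$. The expected total saving is
at most $Kn/k$ plus the cost, which is $o(\epsilon n)$. $\hfill\Box$\\

The second lemma is a form of the channel capacity argument that bounds the
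rate of low-density codes~\cite{Gal}. The observer sees $X\oplus H$, where
$H$ is a {\em hidden} set. Given $X$, the public randomness and possibly
further data, $H$ contains variables independently, each with probability
at most $\eta$. It is partitioned into at most $\ln k$ parts $H_i$, which
are disclosed in order. Before seeing $H_i$, the observer writes a list
$\cL_i\subseteq V$.

\begin{lemma}\label{lem-noise}
If the cost is $M$, $\Gamma\ge1$, and $\E\sum_i|\cL_i|\le n/\Gamma$, then
$$
\ln\Gamma\cdot\E\sum_i|H_i\cap\cL_i|\le Kn/k+M+O(\eta n\ln\ln k)\ .
$$
\end{lemma}

\textbf{Proof.} Given the public randomness, $(X,H)$ has entropy at least
$\Ent(X)+\E|H|\ln(1/\eta)$. Describe it by $X\oplus H$, the message, and
the sets $H_i$. Encode $H_i$ using the product distribution with odds
$\Gamma\eta/\ln k$ on $\cL_i$ and $\eta/\ln k$ elsewhere. The sets $H_i$
then have expected total code length at most
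$$
\E|H|\ln(\ln k/\eta)-\ln\Gamma\cdot\E\sum_i|H_i\cap\cL_i|+2\eta n\ .
$$
Comparing the two bounds proves the lemma. $\hfill\Box$\\

We always produce $H$ by {\em noise of rate $p\le\eta$ on a set $U$}. Each
variable of $U$ is independently hidden with probability $p/2$, or a {\em
decoy} with probability $p/2$, or neither. Let $H'$ be the set of decoys,
$A=H\cup H'$, and $Y=X\oplus A$. Given $A$, its {\em split} into $H$ and
$H'$ is uniform. Candidates for decoys are drawn publicly from all of $V$,
and the message says which of them lie in $U$. Thus the observer knows $H'$
and $Y$ at cost $O(\eta n)$, although she does not know $U$.

We begin with two direct uses of Lemma~\ref{lem-erase}. The first is
essentially the argument of~\cite{PPZ}. Put
$\nu_C=(1-\epsilon)^{|C|-1}\ge k^{-0.01}$.

\begin{lemma}\label{lem-rough}
(a) If $U'=U'(X)$ contains almost all variables, then for almost all $v$,
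every critical clause of $v$ has at least $k/\ln k$ variables in $U'$.

(b) Some $U_0=U_0(X)$ contains almost all variables, while at most
$k^{1.05}n$ clauses have $j_C=2$ and $T(C)\subseteq U_0$.
\end{lemma}

\textbf{Proof.} (a) The message gives $E\setminus U'$ and its values, at
cost $o(\epsilon n)$. Flag a literal if it lies in a clause whose other
literals are known to be false. No false literal is flagged. A variable
violating (a) has its true literal flagged with probability at least
$\epsilon/2$.

(b) The same rule shows that $r_v\le k^{0.02}$ for almost all $v$. Call
$v\notin E$ {\em quiet} if at most $k^{0.02}$ of its critical clauses avoid
$E$. Now flag a literal if it lies in at least $k^{1.04}/2$ clauses whose
other literals avoid $E$ and include exactly one true literal, on a quiet
variable. Summed over the false literals of $E$, the expected number of such
clauses is at most
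$$
\E\sum_vr_vk\epsilon\Pr\big(\mathrm{Bin}(r_v-1,k^{-0.01})\le k^{0.02}\big)
=O(k^{1.03}\epsilon n)\ .
$$
So Lemma~\ref{lem-erase} applies. If $w\in E$ has $k^{1.05}$ clauses with
$T(C)=\{v,w\}$ and $r_v\le k^{0.02}$, its true literal is flagged with
probability $1-o(1)$. Remove all $w$ having that many such clauses, and all
$v$ with $r_v>k^{0.02}$. $\hfill\Box$

\subsection{Clauses with Three or More True Literals}

Degrees may vary widely, so we balance them with weights. Let
$I=\lceil5k\log_2k\rceil$ and $t_i=2^{i-I}$ for $0\le i\le I$. Starting
from $x^{-1}_u=1$, choose $x^i\in[0,1]^V$, depending on $X$, such that
$$
x^i_u=\frac{x^{i-1}_u}{1+a^i_u},\qquad
a^i_u=\frac{t_i}{L}\sum_{C:\,u\in T(C)}(j_C-1)\prod_{z\in T(C)-u}\eta x^i_z\ .
$$
A solution exists by Brouwer's fixed point theorem. With
$\omega^i_C=\frac{t_i}{\eta L}\prod_{z\in T(C)}\eta x^i_z$ we have
\begin{equation}\label{eq-flux}
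x^{i-1}_u-x^i_u=\sum_{C:\,u\in T(C)}(j_C-1)\omega^i_C,\qquad
\sum_{i,C}j_C(j_C-1)\omega^i_C=\sum_u(1-x^I_u)\le n\ .
\end{equation}
The bound on occurrences gives $a^0_u\le1$, and $a^i_u\le2a^{i-1}_u$ for
$i\ge1$. Hence $x^i_u\ge(x^{i-1}_u)^2/2$, and for every $\alpha>0$,
\begin{equation}\label{eq-tail}
\sum_{i:\,x^i_u<\alpha}(x^{i-1}_u-x^i_u)\le\sqrt{2\alpha}\ .
\end{equation}
Given $X$, draw independent {\em ranks} $\rho_u\in\{-1,\dots,I\}$ with
$\Pr(\rho_u\ge i)=x^i_u$.

\begin{lemma}\label{lem-three}
$\E\sum_i\sum_{C:\,j_C\ge3}j_C(j_C-1)\omega^i_C=o(n)$.
\end{lemma}

\textbf{Proof.} We use Lemma~\ref{lem-erase}. A public set $B$ contains
each variable with probability $\eta$. The message gives the ranks on $B$,
at cost $\eta n\ln(I+2)=o(\epsilon n)$. Let
$B_i=\{z\in B\mid\rho_z\ge i\}$.

{\em Estimating the weights.} For distinct $u,v\notin E$, let
$\kappa^i_{uv}=1/\nu_C$ if some clause $C$ avoids $E$ and has
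$\{u,v\}\subseteq T(C)\subseteq B_i\cup\{u,v\}$. Otherwise let
$\kappa^i_{uv}=0$. For $x\in[0,1]^{V\setminus E}$ define
$$
\Psi_i(x)_u=x_u\Big(1+\frac{t_i\eta}{L}\sum_v\kappa^i_{uv}x_v\Big)\ .
$$
The observer puts $\hat x^{-1}=1$ and solves
$\Psi_i(\hat x^i)=\hat x^{i-1}$, which is again possible by Brouwer's
theorem. We have $\|\Psi_i(x)-\Psi_i(x')\|_1\ge\|x-x'\|_1$. To see this,
multiply coordinate $u$ by $g_u=\mathrm{sign}(x_u-x'_u)$ and sum, using the
symmetry of $\kappa^i$ and $(g_u+g_v)(x_ux_v-x'_ux'_v)\ge0$. With norms
over $V\setminus E$, it follows that
$$
\|\hat x^i-x^i\|_1\le\|\hat x^{i-1}-x^{i-1}\|_1+\|x^{i-1}-\Psi_i(x^i)\|_1\ .
$$
Given $X$ and $u\notin E$, the mean of $\Psi_i(x^i)_u$ is $x^{i-1}_u$. The
clauses at $u$ make independent contributions $\xi_C$ to
$\sum_v\kappa^i_{uv}x^i_v$. If $v\in C$ contributes, a second variable of
$C$ contributes only if $v\in B$. So
$\E\xi_C^2\le(1+k\eta)\E\xi_C/\nu_C$, and by~(\ref{eq-flux}) the variance
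of $\Psi_i(x^i)_u$ is at most $t_ik^{-0.99}$. Summing two geometric series
gives $\E\sum_i\|\hat x^i-x^i\|_1=O(k^{-0.49}n)$. Call $u\notin E$ {\em
misjudged} if $|\hat x^i_u-x^i_u|>\delta$ for some $i$. In expectation,
$O(k^{-0.48}n)$ variables are misjudged.

{\em Betting.} A {\em bet} is a tuple $(i,C,w,\{u,v\})$ with
$C\cap E=\{w\}$, distinct $u,v\in T(C)-w$, and
$T(C)\subseteq B_i\cup\{u,v,w\}$. It is a bet on the literal of $w$ in $C$,
and it is {\em right} if $w\in T(C)$. Its {\em nominal stake} is
$t_i\eta x^i_ux^i_v/(L\nu_C)$. The observer computes her actual stake with
$\max(\hat x^i-\delta,0)$ in place of $x^i$. She places the bet just before
$w$ is disclosed, unless $u$ or $v$ is {\em banned}. A variable becomes
banned when the lost stakes of bets having it in their pair exceed
$k\epsilon/\delta$. She flags a literal if the stakes placed on it reach
$k/\delta$.

By~(\ref{eq-flux}), the wrong bets have expected total nominal stake at
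most $k\epsilon n/2$. An actual stake exceeds the nominal one only if $u$
or $v$ is misjudged. Each variable takes part in losses of at most
$k\epsilon/\delta+k^{0.01}$, since one disclosure concerns only one of its
clauses. So the expected total loss is at most $k\epsilon n$. In
expectation, at most $2\delta n$ variables are banned and at most
$\delta\epsilon n$ false literals are flagged. By Lemma~\ref{lem-erase},
$o(\epsilon n)$ true literals are flagged.

{\em Counting right bets.} The {\em value} of a right bet is its nominal
stake times $x^i_w/(j_C-2)$. Given $X$, a tuple with distinct
$u,v,w\in T(C)$ contributes expected value
$\epsilon\omega^i_C/(\eta(j_C-2))$. The expected total value is therefore
$\epsilon/(2\eta)$ times the quantity in the lemma. We show that it is
$o(\epsilon n/\eta)$.

Given $u\notin E$, the value of the bets having $u$ in their pair is a sum
of independent contributions of at most $1$, one per clause. By
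(\ref{eq-flux}) its mean is $O(\epsilon/\eta)$, so its second moment is
$O(\epsilon^2/\eta^2)$. Likewise, given $w\in E$, the value of the bets on
$w$ has contributions and mean at most $1/\eta$. Its unconditional second
moment is $O(\epsilon/\eta^2)$. By Cauchy--Schwarz, bets on flagged
literals and bets involving a misjudged or eventually banned variable have
expected value $o(\epsilon n/\eta)$. By~(\ref{eq-tail}), the same holds for
bets with $\min(x^i_u,x^i_v)<4\delta$. Every other right bet is placed on
an unflagged literal, with a stake of at least a quarter of its value.
These bets have expected value at most
$4\epsilon nk/\delta=4\delta\epsilon n/\eta$. $\hfill\Box$\\

Put $i_0=I-\lceil0.06\log_2k\rceil$. Lemmas~\ref{lem-rough}(b)
and~\ref{lem-three} and equation~(\ref{eq-flux}) give
\begin{equation}\label{eq-start}
\E\sum_u(1-x^{i_0}_u)\le o(n)+2\E|V\setminus U_0|
+O(k^{1.05}n\,t_{i_0}\eta)=o(n)\ .
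\end{equation}

\subsection{Clauses with One or Two True Literals}

Give the clauses independent public labels $\beta_C\in\{0,\dots,I\}$ with
$\Pr(\beta_C\le i)=t_i$. Call $C$ {\em active} if $\beta_C\le\rho_z$ for
all $z\in T(C)$. Then
\begin{equation}\label{eq-active}
\eta^{j_C-1}\Pr(C\text{ is active}\mid X)\le L\sum_i\omega^i_C\ .
\end{equation}
Let $U_1=\{u\mid\rho_u\ge i_0\}$, which contains almost all variables
by~(\ref{eq-start}). Let $r'_u$ count the active critical clauses of $u$,
and let $G=\{u\in U_1\mid r'_u\le L\}$.

Apply noise of rate $\eta$ on $U_1$. As a third option, excluding the other
two, each variable of $G$ is a {\em marker} with probability $\eta$.
Candidates for markers are public too. The message identifies the decoys
and markers and gives their ranks, at cost $O(\eta n\ln\ln k)$. Let $H_i$
be the set of hidden variables of rank $i$, for $i_0\le i\le I$.

Let $\cG$ be one of two families, both known to the observer:
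\begin{itemize}
\item[(0)] the clauses violated by $Y$; for these, $C\cap A=T(C)$;
\item[(1)] the clauses with exactly one true literal under $Y$, on a marker
$u$ with $\beta_C\le\rho_u$; for these, $C\cap A=T(C)-u$.
\end{itemize}
A {\em loop} is a clause of $\cG$ that avoids $A$. Let $\cG_i$ consist of
the $C\in\cG$ with $\beta_C\le i$ that contain no variable of $A$ of rank
below $i$. The observer knows $\cG_i$ before $H_i$ is disclosed. A variable
$w\in A$ {\em owns} the clauses of $\cG_{\rho_w}$ that contain it. An owned
clause is {\em private} if $C\cap A=\{w\}$. Let $\pi_w$ count the private
clauses of $w$.

\begin{lemma}\label{lem-private}
If the expected number of loops is $o(\eta Ln)$, then
$\E\sum_{w\in A}\min(\pi_w,L)=o(\eta Ln)$.
\end{lemma}

\textbf{Proof.} Owned clauses are active. By~(\ref{eq-flux})
and~(\ref{eq-active}), the expected number of pairs $(w,C)$ with $C$ owned
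by $w$ but not private is at most $\eta Ln$.

Fix $0<\alpha<1/2$ and let $\Gamma=\exp(\alpha^5L/20)$. We go through the
stages $i=i_0,\dots,I$ and delete some clauses on the way. In stage $i$,
let $d(w)$ count the undeleted clauses of $\cG_i$ containing $w$. Call $w$
{\em misleading} if $d(w)\ge\alpha L$ and at least $\alpha^2d(w)/2$ of
these clauses are loops. While more than $n/\Gamma^2$ variables are
misleading, read a public sequence of uniformly random variables up to the
next misleading one, and delete its $d(w)$ clauses.

In expectation there are $o(\eta n)$ such steps, and they delete
$o(\eta Ln)$ clauses. Add the waiting times and the ends of the stages to
the message. A waiting time has mean at most $\Gamma^2$ and so costs
$O(L)$. The total cost is $o(\eta Ln)$.

After the deletions of stage $i$, let $\cL_i$ contain those $w$ with
$$
d(w)\ge\alpha L\quad\text{and}\quad\sum_C(-1)^{|C\cap H'|}\ge\alpha^2d(w)\ ,
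$$
where the sum is over the clauses counted by $d(w)$. The deletions do not
depend on the split of $A$, so we condition on everything else. If
$w\notin A$, its clauses other than loops give independent uniform signs.
If $w$ is also not misleading, Hoeffding's inequality shows that it is
listed with probability at most $e^{-\alpha^5L/8}\le\Gamma^{-2}$. Hence
$\E\sum_i|\cL_i|\le(2\Gamma^{-2}+\eta)n\ln k\le n/\Gamma$.

Call $w\in A$ {\em exposed} if at least $\alpha L$ of its private clauses
survive stage $\rho_w$, and it owns at most $L/(2\alpha)$ clauses that are
not private. With probability at least $1/4$, such a $w$ is hidden and the
signs of its surviving non-private clauses have nonnegative sum. Then
$w\in H_{\rho_w}\cap\cL_{\rho_w}$. By Lemma~\ref{lem-noise}, the expected
number of exposed variables is $o(\eta n)$. A clause is private for at most
one variable, so
$$
\E\sum_{w\in A}\min(\pi_w,L)\le o(\eta Ln)+\alpha L\,\E|A|+2\alpha\eta Ln\ .
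$$
As $\alpha$ was arbitrary, the lemma follows. $\hfill\Box$\\

\textbf{Proof of Theorem~\ref{thm-rare}.} Family (0) has no loops, because
$X$ is a solution. An active critical clause of $w\in A$ is private with
probability at least $1-k\eta$. Lemma~\ref{lem-private} thus gives
$\E\sum_{w\in U_1}\min(r'_w,L)=o(Ln)$, and $G$ contains almost all
variables. The loops of family (1) are active critical clauses of markers,
so their expected number is $o(\eta Ln)$. The lemma therefore applies to
family (1) as well.

Fix $0<\alpha<1$ and condition on $X$. Call $(i,C)$ {\em regular} if
$i\ge i_0$, $j_C=2$, and both $z\in T(C)$ satisfy $x^i_z\ge\alpha$ and
$\Pr(z\notin G)\le\alpha/2$. For a regular pair with $T(C)=\{u,w\}$,
consider the event
$$
\beta_C=i,\quad\rho_u\ge i,\quad\rho_w\ge i,\quad u\text{ is a marker},
\quad C\cap A=\{w\}\ .
$$
It makes $C$ private for $w$. Its probability is at least
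$(t_i/2)(\eta x^i_u/2)(\eta x^i_w)(1-k\eta)\ge\eta L\omega^i_C/5$. Let
$\pi'_w\le\pi_w$ count the events of this kind that occur at $w$. Given one
of them, the expected number of others is at most $L/\alpha$,
by~(\ref{eq-flux}). Jensen's inequality yields
$$
\E\min(\pi'_w,L)\ge\E\frac{L\pi'_w}{L+\pi'_w}
\ge\frac{L\,\E\pi'_w}{L+1+L/\alpha}\ge\frac\alpha3\E\pi'_w\ .
$$
Averaging over $X$, the weights $\omega^i_C$ of regular pairs sum to
$o(n)$. By~(\ref{eq-flux})--(\ref{eq-start}), those of the other pairs with
$j_C=2$ sum to at most $(\sqrt{2\alpha}+o(1))n$. Since $\alpha$ was
arbitrary, Lemma~\ref{lem-three} now gives $\E\sum_u(1-x^I_u)=o(n)$.

If $v\in G$ and $\rho_v=I$, then $r_v\le L$. So
$U=\{v\mid x^I_v\ge1/2,\ r_v\le L\}$ contains almost all variables. For
$v\in U$ we have $a^I_v\le1$. Hence clauses with $j_C\ge2$ contribute at
most $L$ to the sum in the theorem, and so do the critical clauses.
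$\hfill\Box$

\section{The Lower Bound}\label{sec-lower}

\begin{theorem}\label{thm-lower}
$s(k)\in\Omega\big(\log k/(k\log\log k)\big)$.
\end{theorem}

We keep the assumption of Section~\ref{sec-rare}. The idea is that flipping
a variable deprives many others of a critical clause, and the observer can
recognize it by this damage. Put
$$
p=\eta/2,\qquad\Lambda=\ln^2k,\qquad\Delta=k\ln^4k,\qquad
\theta=\ln^{-4}k,\qquad\tau=k^{0.9}\ .
$$
We apply noise of rate $p$ on the set $U$ of Theorem~\ref{thm-rare}. Until
Lemma~\ref{lem-noise} is invoked, $X$ is fixed, and all estimates are
uniform in $X$.

\subsection{Two Tests}

Let $y$ be a literal on the variable $v$, and $C\ni y$. The {\em term}
$P(C,y)$ is the set of variables other than $v$ whose literal in $C$ is
true under $Y$. The clause and its term are {\em live} for $y$ if
$P(C,y)\subseteq A$, or equivalently $T(C)-v\subseteq A$. Let $\lambda_y$
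be the expected number of live terms of $y$, and $c(y)$ the number of its
empty terms. Put
$$
b_y=e^{-3\lambda_y/\Lambda},\qquad\hat b_y=e^{-c(y)/\Lambda}\ .
$$
The count $c(y)$ is a sum of independent indicators, with mean between
$(1-kp)\lambda_y$ and $\lambda_y$. Therefore
\begin{equation}\label{eq-b}
\Pr(\hat b_y<b_y/e)\le e^{-\Lambda},\qquad\E\,\hat b_y^4\le b_y\ .
\end{equation}

Write $w\sim y$ if $y$ is true under $Y$ and $\{w\}$ is one of its terms.
Denote the clause containing $w$ and $y$ by $C_{wy}$. Let
$\deg_m(w)=\sum_{y\sim w}\hat b_y^m$. Let $\Delta^0_w$ and $\Delta^1_w$ be
the means of $\sum_{y\sim w}b_y$ given $w\notin A$ and given $w\in A$,
respectively. Call $w\in V$ {\em admissible} if $\Delta^0_w\le\Delta$.

We may assume that all of $U$ is admissible. Indeed, removing an
inadmissible $z$ from $U$ lowers each $\lambda_y$ by at least
$p\Pr(z\sim y\mid z\notin A)$. This raises $\sum_yb_y\le2n$ by at least
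$3p\Delta/\Lambda$, so it can be repeated only $o(n)$ times.

When a variable is used as a literal, we mean its literal that is true
under $X$. Thus $\lambda_v\le2L$ for $v\in U$. Define
$$
\cK_w=\{v\ne w\mid w\text{ lies in a critical clause of }v\}\ ,
$$
$$
\cR_w=\{v\ne w\mid T(C)=\{v,w\}\text{ for some }C\}\ .
$$

The observer subjects each variable $w$ to two tests, which depend only on
$Y$:
$$
\deg_1(w)\le\frac{\Delta}{20},\qquad\quad
\sum_{z\ne w:\ \deg_4(z)\le k^{1.1}}
\Big(\sum_{y:\ y\sim w,\ y\sim z}\hat b_y^5\Big)^2\le k^{2.5}\ .
$$

\begin{lemma}\label{lem-tests}
(a) The expected number of variables of $A$ failing a test is $o(pn)$.

(b) If $\Delta^0_w>\Delta$, then given $w\notin A$, the first test fails
with probability $1-O(1/k)$. The same holds for $\Delta^1_w$ and $w\in A$.
\end{lemma}

\textbf{Proof.} (a) Given $w\in A$, the assignment $Y$ is distributed like
$Y\oplus\{w\}$ given $w\notin A$. So it suffices to show, for every fixed
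$Y$, that only $o(n)$ variables $w$ fail a test in $Y\oplus\{w\}$. Let
$N_w$ be the set of neighbors of $w$ in $Y\oplus\{w\}$. Each of them has a
critical clause under $Y$ that contains $w$. A literal $y$ is in at most
$kc(y)$ sets $N_w$. By linearity, distinct $y,y'$ lie together in at most
$c(y)c(y')$ of them.

Flipping $w$ changes each $c(y)$ by at most one, and affects at most one
clause at each $z\ne w$. It does not affect whether $z\sim y$ for
$y\in N_w$. Since $c(y)\hat b_y\le\Lambda$, the left sides of the first
test sum over $w$ to $O(k\Lambda n)$. Those of the second sum to at most
$$
O(1)\sum_{z:\ \deg_4(z)\le2k^{1.1}}
\big(k\Lambda\deg_4(z)+\Lambda^2\deg_4(z)^2\big)\le k^{2.2+o(1)}n\ ,
$$
with degrees taken in $Y$. Markov's inequality proves (a).

(b) Let $\mu>\Delta$ be the mean in question. The clauses at $w$ contribute
independently to $\sum_{y\sim w}b_y$, each at most $1$. With probability
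$1-O(1/k)$ this sum is at least $\mu/2$ and, by~(\ref{eq-b}) applied to the
clauses other than $C_{wy}$, literals with $\hat b_y<b_y/e$ contribute at
most $\mu/4$. Then $\deg_1(w)\ge\mu/(4e)$. $\hfill\Box$

\subsection{A Potential and Its Estimator}

Let $U'\subseteq U$, and let $D^+$ be a set of admissible variables. We
will choose both shortly. Independently of the noise, form a set $D$ by
including each variable of $D^+$ with probability $q_+=k^{-0.99}$, and each
other admissible variable with probability $q_-=k^{-1.01}$. A term is {\em
blocked} if it is empty or a singleton in $D$. Let $\theta_P=\theta$ if $P$
is a singleton in $U'$, and $\theta_P=0$ otherwise. For a blocked term
$P=P(C,y)$ put $\chi_{C,y}=\psi_{C,y}=0$. For any other term put
$$
\chi_{C,y}=1-(1-\theta_P)\mathbf 1[P\subseteq A],\qquad
\psi_{C,y}=1-(1-\theta_P)2^{|P|}\mathbf 1[P\subseteq H']\ .
$$
Averaging $\psi_{C,y}$ over the split of $A$ gives $\chi_{C,y}$. Define
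$$
f_v=\prod_{C:\,v\in T(C)}\E\chi_{C,v},\qquad
\phi^w_v=\prod_{C:\,v\in T(C),\ w\notin C}\chi_{C,v}\ .
$$
Now choose $U'$ and $D^+$, as functions of $X$, to minimize
$$
\frac1\tau\sum_{v\in V}f_v+p\,|U\setminus U'|+\frac{q_+}{40\theta}|D^+|\ .
$$
Here we use that $X$ is isolated. Every variable has a critical clause, and
such a clause is always live. So $U'=D^+=\emptyset$ gives $f_v=0$ for all
$v$. The minimum is thus at most $pn$, and
\begin{equation}\label{eq-min}
\sum_vf_v\le\tau pn\le k^{-0.1}n,\quad|D^+|\le k^{-0.01}n,\quad
\E|D|\le(40\theta p+q_-)n\ .
\end{equation}

A clause with $v\in T(C)$ is {\em relevant} for $v$ if
$T(C)-v\subseteq A\cup D$ and at most one of these variables is outside
$A$. If it is not relevant, then $\chi_{C,v}=1$. Given that it is, it is
blocked with probability at least $1-kp$. Let $\sigma_v\ge\lambda_v\ge r_v$
be the expected number of relevant clauses. Then $f_v$ and $\E\phi^w_v$ are
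at most $2e^{-\sigma_v/2}$. Call $v$ {\em light} if $\sigma_v\le\Lambda$,
and let $\cK^*_w$ and $\cR^*_w$ be the light parts of $\cK_w$ and $\cR_w$.
For admissible $w$ we have $\sum_{v\in\cR_w}b_v\le2\Delta$, and so
\begin{equation}\label{eq-heavy}
|\cR^*_w|=O(\Delta),\qquad
\sum_{v\in\cR_w\setminus\cR^*_w}\E\phi^w_v\le1/k\ .
\end{equation}

\begin{lemma}\label{lem-gap}
(a) Every admissible $w\notin D^+$ has
$\sum_{v\in\cR_w}\E\phi^w_v\le\tau/(20\theta)$.

(b) All but $o(n)$ variables $w\in U\setminus U'$ have
$\sum_{v\in\cK^*_w}\E\phi^w_v\ge\tau/(2\theta)$.
\end{lemma}

\textbf{Proof.} (a) Adding $w$ to $D^+$ raises no $f_v$. For $v\in\cR_w$ it
lowers $f_v$ by at least $(q_+/2)\E\phi^w_v$. Now use minimality.

(b) By minimality, adding $w$ to $U'$ raises $\sum_vf_v$ by at least
$\tau p$. It changes at most one factor of each $f_v$. That factor belongs
to a clause $C$ with $w\in C\setminus T(C)$, and it grows by at most
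$\theta p\Pr(C\text{ is live for }v)$. If $C$ is not critical, the factor
was at least $1/2$. Summed over all $w$, such clauses account for an
increase of at most
$$
2\theta kp\sum_v\lambda_vf_v\le2\theta\Lambda\tau pn+ne^{-\Lambda/4}
=o(\tau pn)\ .
$$
Critical clauses of variables that are not light account for $o(\tau pn)$
too. For all but $o(n)$ choices of $w$, the remaining increase is at least
$\tau p/2$. It is at most $\theta p\sum_{v\in\cK^*_w}\E\phi^w_v$.
$\hfill\Box$\\

The message gives $D$ and says which candidates for decoys lie in $U$ and
in $U'$. By~(\ref{eq-min}) its cost is $O(\eta n)$. The observer can then
compute
$$
\Phi(w)=\sum_{y\sim w}(-1)^{|(C_{wy}-w)\cap H'|}
\prod_{C\ni y,\ C\ne C_{wy}}\psi_{C,y}\ .
$$
Its average over the split of $A$ is
\begin{equation}\label{eq-mean}
\bar\Phi(w)=\sum_v\mathbf 1[C_{wv}\cap A\subseteq\{w\}]\,\phi^w_v\ ,
\end{equation}
where $v$ ranges over $\cR_w$ if $w\notin A$, and over $\cK_w$ if $w\in A$.
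To turn the gap in Lemma~\ref{lem-gap} into a short list, we need two
concentration bounds.

\begin{lemma}\label{lem-split}
Condition on $w\notin A$ or on $w\in A$, and suppose that the corresponding
mean $\Delta^0_w$ or $\Delta^1_w$ is at most $\Delta$. Then
$|\Phi(w)-\bar\Phi(w)|\le k^{0.85}$ with probability $1-O(k^{-0.09})$.
\end{lemma}

\textbf{Proof.} In this proof, the terms of $y$ exclude that of $C_{wy}$.
The summand of $y$ is bounded in absolute value by
$M_y=\prod_P2^{|P|}\mathbf 1[P\ne\emptyset]$, the product being over its
live terms. Given that a term is live, its size is dominated by
$\mathrm{Bin}(k,p)$, and $kp=o(1)$. Hence
$\E M_y^{30}\le2e^{-\lambda_y/2}$. Also, $M_y$ is independent of the event
$w\sim y$. Call a neighbor $y$ of $w$ {\em tame} if $\lambda_y\le\Lambda$
and $1\le M_y\le k^{0.1}$. By a union bound, with probability $1-O(1/k)$
every neighbor is tame or has $M_y=0$. The live terms of a tame literal
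have total size at most $\log_2k$. The number $m$ of neighbors with
$\lambda_y\le\Lambda$ satisfies $\E m=O(\Delta)$ and $\E m^2=O(\Delta^2)$.

Given $A$ and $D$, the summands of distinct tame $y,y'$ are independent,
except in two cases.

In the first case, a live term of one literal, say $y$, meets $C_{wy'}$. A
variable lies in at most one clause at $w$, so there are $O(m\log k)$ such
pairs. This case includes a clause that is live for both literals.

In the second case, live terms from distinct clauses $C\ni y$ and
$C'\ni y'$ share a variable $z$. Then $z\in A$, and its literals in $C$ and
$C'$ are false under $X$. For fixed $y,y',C,C'$, consider the event that
$y$ and $y'$ are neighbors of $w$, each has at most $\log_2k$ live terms,
and $C,C'$ are live. By linearity, this event is independent of whether
$z\in A$. So the expected number of pairs in this case is at most
$p\log_2^2k\cdot\E m^2$.

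In expectation there are thus at most $k^{1+o(1)}$ dependent pairs,
including those with $y=y'$. The conditional variance of the sum over tame
literals has mean at most $k^{1.2+o(1)}$. Apply Chebyshev's inequality.
$\hfill\Box$\\

For $S\subseteq V$, let $Q(S)=\sum_z|S\cap\cR_z|^2$, summed over admissible
$z$. If $S$ consists of light variables, linearity gives
\begin{equation}\label{eq-incidence}
\sum_{z\in V}|S\cap\cK_z|^2\le k\Lambda|S|+\Lambda^2|S|^2\ .
\end{equation}

\begin{lemma}\label{lem-var}
Let $S$ be $\cK^*_w$ or $\cR^*_w$, and suppose that $|S|=O(\Delta)$ and
$Q(S)\le k^{2.6}$. Then $\sum_{v\in S}\phi^w_v$ is within $k^{0.85}$ of its
mean with probability $1-O(k^{-0.09})$. This sum does not depend on whether
$w\in A$.
\end{lemma}

\textbf{Proof.} The last claim is clear from the definition. Put $q=2q_+$,
which bounds $\Pr(z\in A\cup D)$; only admissible $z$ can lie in $A\cup D$.
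Expose the memberships $\xi_z$ in $A$ and $D$ variable by variable, and let
$d_{vz}$ be the martingale differences of $\phi^w_v$. The covariance of
$\phi^w_v$ and $\phi^w_{v'}$ is $\sum_z\E\,d_{vz}d_{v'z}$.

We have $d_{vz}=0$ unless $z\ne v$ lies in a clause $C$ with $v\in T(C)$.
Let $J_{vz}$ indicate that $z\in A\cup D$ and $C$ is relevant for $v$.
Removing $z$ from $A$ and $D$ changes $\phi^w_v$ by at most $J_{vz}$.
Therefore
$$
|d_{vz}|\le\E(J_{vz}\mid\xi_{\le z})+\E(J_{vz}\mid\xi_{<z})\ ,
$$
$$
\sum_{z\in C-v}\E J_{vz}\le(j_C+kq)\Pr(C\text{ is relevant for }v)\ .
$$
Fix $v\ne v'$ in $S$. At most one clause has both in $T(C)$. Its variables
contribute $O((j_C+kq)q^{j_C-1})=O(kq^2)$ to the covariance. Any other
contributing $z$ is the intersection of distinct clauses $C\ni v$ and
$C'\ni v'$. The bounds on $|d_{vz}|$ and $|d_{v'z}|$ are then independent
given $\xi_z$. With $a=|T(C)\setminus\{v,z\}|$ and
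$a'=|T(C')\setminus\{v',z\}|$, we get
$$
\E|d_{vz}d_{v'z}|\le4\min\big(q^a\,\E J_{v'z},\ q^{a'}\E J_{vz}\big)\ .
$$
If $a\ge\max(1,a')$, then $q^a\le q^{\max(1,j_{C'}-2)}$. Such $z$
contribute $O(kq^2\sigma_{v'})$ in total. The case $a'\ge\max(1,a)$ is
symmetric. If $a=a'=0$, then $v,v'\in\cK_z\cup\cR_z$, and $z$ contributes
at most $4q$. The variance of the sum is therefore at most
$$
|S|+O(\Lambda kq^2|S|^2)+8q\sum_z|S\cap\cK_z|^2+8q\,Q(S)=O(k^{1.61})\ ,
$$
by~(\ref{eq-incidence}). Apply Chebyshev's inequality. $\hfill\Box$\\

The second test disposes of the variables to which this lemma does not
apply.

\begin{lemma}\label{lem-second}
If $w$ is admissible and $Q(\cR^*_w)>k^{2.6}$, then given $w\notin A$, the
second test fails with probability $1-O(k^{-0.09})$.
\end{lemma}

\textbf{Proof.} Let $S=\cR^*_w$. A light variable is in $\cR_z$ for at most
$\Lambda/q_-$ admissible $z$. So $z=w$ and the $z$ with
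$|S\cap\cR_z|<\sqrt k$ together contribute at most $k^{2.51+o(1)}$ to
$Q(S)$. For any other admissible $z$, all of the following hold with
probability $1-O(k^{-0.09})$:
\begin{itemize}
\item $z\notin A$ and $\deg_4(z)\le k^{1.1}$, by~(\ref{eq-b}) and Markov's
inequality;
\item $\hat b_v\ge e^{-4}$ for all $v\in S$, by~(\ref{eq-b});
\item at least half of $S\cap\cR_z$ is adjacent to both $w$ and $z$, by
Chebyshev's inequality, applied at $w$ and at $z$ separately.
\end{itemize}
By Markov's inequality, with probability $1-O(k^{-0.09})$ the $z$ with
these properties carry at least half of $Q(S)$. The left side of the test
is then $\Omega(k^{2.6})$. $\hfill\Box$

\subsection{Proof of Theorem~\ref{thm-lower}}

The observer writes a single list $\cL$. It contains the $w$ that pass both
tests and have $\Phi(w)\ge\tau/(10\theta)$.

{\em The list is short.} Let $w\notin D^+$ and condition on $w\notin A$. We
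claim that $w$ is listed with probability $O(k^{-0.09})$. If $w$ is
inadmissible, this is Lemma~\ref{lem-tests}(b). If it is admissible and
$Q(\cR^*_w)>k^{2.6}$, it is Lemma~\ref{lem-second}. Otherwise,
Lemmas~\ref{lem-gap}(a), \ref{lem-split} and~\ref{lem-var}, together
with~(\ref{eq-heavy}) and~(\ref{eq-mean}), give
$\Phi(w)\le\tau/(20\theta)+3k^{0.85}$ with probability $1-O(k^{-0.09})$.
This proves the claim, and~(\ref{eq-min}) gives
$\E|\cL|=O(k^{-0.01}n)$.

{\em The list contains most hidden variables outside $U'$.} We have
$\sum_w|\cK^*_w|\le k\Lambda n$. Applying~(\ref{eq-incidence}) to the sets
$\cR^*_z$ with $z$ admissible gives $\sum_wQ(\cK^*_w)\le k^{2+o(1)}n$. By
Lemma~\ref{lem-tests}, only $o(n)$ variables of $U$ have
$\Delta^1_w>\Delta$. So Lemmas~\ref{lem-gap}(b), \ref{lem-split}
and~\ref{lem-var} apply to all but $o(n)$ variables $w\in U\setminus U'$.

Take such a $w$ and condition on $w\in A$. Each indicator
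in~(\ref{eq-mean}) is independent of its $\phi^w_v$ and vanishes with
probability at most $kp=o(1)$. By Markov's inequality and the three lemmas,
$\Phi(w)\ge\tau/(4\theta)$ with probability $1-o(1)$. Neither $\Phi(w)$ nor
the tests depend on whether $w$ is hidden or a decoy. With
Lemma~\ref{lem-tests}(a) we obtain
$$
\E|H\cap\cL|\ge\frac p2\,|U\setminus U'|-o(pn)\ .
$$
Now average over $X$. Lemma~\ref{lem-noise} with $\Gamma=k^{0.005}$ shows
that the left side is $o(pn)$. Hence $U'$ contains almost all variables.

{\em The potential is large.} For $v\in U$ we have $b_v\ge1/2$ and
$$
\sigma_v-\lambda_v\le2\sum_z\Pr(z\in D)\Pr(z\sim v\mid z\notin A)\ .
$$
Only admissible variables enter $D$, so by~(\ref{eq-min}),
$\sum_{v\in U}(\sigma_v-\lambda_v)\le4\Delta\,\E|D|=o(n)$. Thus almost all
$v$ have $r_v\le2L$ and $\sigma_v\le3L$. By Lemma~\ref{lem-rough}(a), for
almost all $v$ each critical clause also has at least $k/\ln k$ variables
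in $U'$.

Consider a variable $v$ with these properties. Each critical clause
contributes to $f_v$ a factor of at least
$(1-o(1))\theta pk/\ln k\ge\ln^{-7}k$. Each other clause is relevant with
probability at most $1/2$, so together they contribute at least
$e^{-2\sigma_v}$. Therefore
$$
f_v\ge(\ln k)^{-14L}e^{-6L}=k^{-o(1)}\ .
$$
This holds for almost all $v$, contradicting $\sum_vf_v\le k^{-0.1}n$
in~(\ref{eq-min}). The assumption made at the start of
Section~\ref{sec-rare} is false. $\hfill\Box$

\section{Long Clauses and Parity}\label{sec-cor}

A linear formula has at most $n^2$ nonempty clauses. General formulas with
that many clauses can have $2^{n-O(n/\log n)}$ isolated solutions, as the
example in the introduction shows. Linear ones have fewer.

\begin{corollary}\label{cor-wide}
Let $2^{n-g(n)}$ be the largest number of isolated solutions of a linear
CNF over $n$ variables, with no restriction on the width. Then
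$$
\Omega\Big(\frac{n\log\log n}{\log n\,\log\log\log n}\Big)\le g(n)\le
O\Big(\frac{n\log\log n}{\log n}\Big)\ .
$$
\end{corollary}

\textbf{Proof.} For the upper bound, take disjoint copies of the formula of
Theorem~\ref{thm-upper} with $k=\lfloor\frac12\log_2n\rfloor$. Fix the
leftover variables by unit clauses.

For the lower bound we use Schuler's width reduction~\cite{Sch} with
$k=\lceil8\log_2n\rceil$. While some clause has more than $k$ literals,
pick $k$ of them and branch. Either cut the clause down to these literals,
or set them all to false. Both steps preserve linearity. An isolated
solution follows one branch and stays isolated on the unassigned variables.
A path has at most $n^2$ cuts, so at most $(n^2+1)^h$ leaves have $h$ steps
of the second kind. As $s(k)\le1/2$ for large $k$,
$$
\iso(F)\le\sum_{h\ge0}(n^2+1)^h\,2^{(1-s(k))(n-hk)}\le2\cdot2^{(1-s(k))n}\ .
$$
Now apply Theorem~\ref{thm-lower}. $\hfill\Box$\\

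A CNF with auxiliary variables {\em encodes} a function if the inputs that
extend to a solution are exactly those the function accepts. For $k\ge3$,
parity of $n$ bits is a disjunction of at most $2^{\lceil n/k\rceil}$ CNFs
of width at most $k$. It also has an encoding of that width with at most
$\lceil n/(k-2)\rceil$ auxiliary variables.

\begin{corollary}
If parity of $n$ bits is a disjunction of $t$ linear CNFs of width at most
$k$, then $t\ge2^{s(k)n-1}$. A linear CNF of width at most $k$ that encodes
parity has at least $s(k)n-1$ auxiliary variables. Without the restriction
on the width, both statements hold with $g(n)$ in place of $s(k)n$.
\end{corollary}

\textbf{Proof.} In such a disjunction, every solution of every formula is
isolated, and together they cover $2^{n-1}$ assignments. An encoding with
$a$ auxiliary variables gives a disjunction of $2^a$ linear formulas, by
fixing these variables in all possible ways. $\hfill\Box$

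\section{Conclusion}

For linear formulas, the term $n/k$ in the Satisfiability Coding Lemma
improves by a factor $(\log k)^{1-o(1)}$, and the exponent $1$ is best
possible. A gap of order $\log\log k$ remains. It arises in the last step
of the proof, where each critical clause costs a polylogarithmic factor in
$f_v$ instead of a constant. We conjecture that $s(k)=\Theta(\log k/k)$.

The bounds for parity may be far from the truth. There, {\em every}
solution of each formula must be isolated, which our construction does not
guarantee. We do not know whether a linear CNF all of whose solutions are
isolated can have $2^{n-o(n)}$ solutions.

\end{document}
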